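# Near-Optimal Regret for Multinomial Logit Bandit with an Adversarial Outside Option

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the multinomial logit (MNL) bandit with $N$ items and capacity $K$ when the weight of the outside option is hidden and is reset by an adaptive adversary for every buyer. A seller faces this problem whenever its competitors keep changing their assortments. Known $\widetilde O(\sqrt{NT})$ guarantees need a nearly fixed outside option, and under adversarial preferences the regret scales as $\sqrt{N^KT}$. We present (i) a polynomial-time algorithm with $\widetilde O(\sqrt{NT})$ regret against the best fixed assortment, which matches the lower bound for the *stationary* problem, and (ii) decentralized dynamics under which any number of competing sellers, each observing only its own sales, reach an $\varepsilon$-coarse correlated equilibrium after $\widetilde O(N/\varepsilon^2)$ buyers. Our techniques are a framework that replaces assortments by virtual arms, a ratio estimation procedure that needs no fixed reference item, and a witness rule that connects the two.

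## 1 Introduction

In the MNL-bandit problem, a seller repeatedly displays at most $K$ out of $N$ items, and each buyer takes one of them or an outside option. The choice probabilities are proportional to unknown weights. The minimax regret is $\widetilde\Theta(\sqrt{NT})$ [1, 9]. The algorithms attaining it measure every weight in units of the outside option, which they assume to be constant.

The outside option, however, stands for everything else the buyer can choose. It includes competitors' products, the organic results next to an advertisement, and the option of waiting. The seller usually neither controls nor observes these.

Our starting point is the *reduced revenue function* of Yang [27]. It shows that any other items on display affect the revenue through just two numbers, a total weight and an average reward. Yang applies this to a stopping set that the seller chooses and holds fixed. In this paper, we hand the stopping set to an adversary and hide it from the seller. The question is whether the resulting problem behaves like the stationary one, or like the adversarial one, in which assortments must essentially be treated as unrelated arms [17].

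The central challenge is that the seller loses its unit of measurement. Epoch-based estimates now depend on the assortment offered, and this can cause linear regret even with two items (Section 5). Ratios between items displayed together can still be learned. But keeping a reference item on display wastes a slot at every step, and estimating all ratios in advance leads to a $T^{2/3}$ rate. The ratios must therefore be learned from whichever assortments are profitable, and the adversary influences which ones these are.

**Results.** Theorem 1 gives a polynomial-time algorithm with $\widetilde O(\sqrt{NT})$ regret against every adaptive adversary, with high probability. The bound does not depend on $K$, on how large the outside weight gets, or on how often it changes. Thus an adversarial outside option costs only logarithmic factors.

Theorem 2 applies this to assortment competition. Sellers who run the algorithm independently reach an $\varepsilon$-coarse correlated equilibrium after $\widetilde O(N/\varepsilon^2)$ buyers. Running a generic bandit algorithm [2] over assortments gives $\widetilde O(N^K/\varepsilon^2)$. To our knowledge, neither rate in our theorems was known.

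**Technical Contributions.** Our first technique (Section 3.1) replaces assortments by polynomially many *virtual arms*. A virtual arm specifies a total weight and a total reward in units of one anchor item. Virtual arms form an adversarial linear bandit with $\widetilde O(N)$ blocks of logarithmic dimension. Simulation errors are amplified only within a block, which saves a factor $\sqrt N$.

Our second technique (Section 3.2) turns sales into pairwise duels whose outcomes do not depend on the outside option. From adaptively chosen duels we build confidence intervals for all ratios, with total squared width $\widetilde O(N)$. A standard confidence ellipsoid would give $\widetilde O(N^2)$.

Our third technique (Section 3.3) decides which real assortment may simulate a virtual arm. We allow it only when the simulation error is bounded by the uncertainty *within* the assortment. Every error is then paid for by information from the sale. We show that each assortment has an arm that this rule never rejects.

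### 1.1 Related Work

For the stationary MNL-bandit, the minimax rate is due to [1, 9], and gap-dependent bounds to [27, 18]. Foussoul et al. [14] bound dynamic regret through the number of changes or the total variation of the weights. Chen et al. [8] allow a fraction of outlier buyers. These guarantees become linear in $T$ when the outside option moves by a constant at every step.

Han et al. [17] show that the regret is of order $\sqrt{N^KT}$, for fixed $K$, when all weights are adversarial. Cesa-Bianchi and Papini [7] study adversarial subset selection with winner feedback and note that this lower bound relies on the no-purchase option. Liu et al. [24] develop a general information-theoretic approach to problems with a fixed part and an adversarial part. Besbes and Sauré [6] analyze equilibria of assortment competition with known parameters. Learning under logit *price* competition is studied in [15].

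We use several known ideas:

- Algorithm 1 builds on exponential weights for linear bandits [11, 4].
- The duels are a form of noise-contrastive estimation [16], and their balance equation is the one behind Rank Centrality [25].
- Counting the uncertain duels follows the KWIK framework [22].
- The proof of Lemma 2 adapts the entropy method for harmonic functions [5] and ball growing [3].
- The witness search uses the rounded dynamic programs of [12].

Entrywise guarantees for pairwise comparisons on general graphs appear in [28]. Lattimore [21] shows that adaptive designs can inflate pointwise errors in general linear models.

## 2 Preliminaries

**Notations.** For a vector $v$ we write $v(S)=\sum_{i\in S}v_i$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithmic factors. We assume $T\ge N\ge2$ and $1\le K\le N$. Given $\delta\in(0,1)$, let $\iota=\lceil c\ln(T/\delta)\rceil$ for a large absolute constant $c$. "With high probability" means with failure probability at most $T^{O(1)}e^{-\iota}$. We fix $B=648$ and $b=\ln B$. Running times count arithmetic operations.

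**Settings and Problems.** Item $i\in[N]$ has a known reward $r_i\in[0,1]$ and an unknown weight $v_i\in[0,1]$. Time step $t$ proceeds as follows.

1. The adversary picks an outside weight $w_t\ge1$ and an outside reward distribution on $[0,1]$, with mean $\zeta_t$. It may use the instance and the entire past, but not the seller's current random bits.
2. The seller offers $S_t\subseteq[N]$ with $|S_t|\le K$.
3. The buyer purchases $i\in S_t$ with probability $v_i/(w_t+v(S_t))$, which yields reward $r_i$. Otherwise the reward is drawn from the outside distribution.

The seller observes the purchased item, if any, and the reward $y_t$. It never observes $w_t$ or $\zeta_t$. Let $\chi_t$ be the indicator of a sale. The sale probability and the revenue of $S$ are
$$q_t(S)=\frac{v(S)}{w_t+v(S)},\qquad R_t(S)=\frac{w_t\zeta_t+\sum_{i\in S}v_ir_i}{w_t+v(S)}.$$
This is the reduced revenue function of [27], with parameters $\zeta_t$ and $\nu_i=v_i/w_t$. The usual MNL-bandit has $w_t\equiv1$ and $\zeta_t\equiv0$. Competition corresponds to $\zeta_t\equiv0$. A positive $\zeta_t$ models a platform that also earns from the rest of the page.

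**Problem 1 (Regret Minimization).** Given $T$, minimize
$$\mathrm{Reg}_T=\max_{|S|\le K}\sum_{t=1}^T\big(R_t(S)-R_t(S_t)\big).$$

**Problem 2 (Learning under Competition).** There are $n$ sellers with disjoint catalogs of at most $N$ items, each with its own capacity. They offer assortments simultaneously. The buyer chooses from their union by the MNL model with no-purchase weight $1$, and each seller observes only its own sales. The goal is to make the empirical distribution of play an *$\varepsilon$-coarse correlated equilibrium*. This means that no seller gains more than $\varepsilon$ per buyer by switching to a fixed assortment.

## 3 Regret Minimization

The algorithm spends a few *probing steps* on rough estimation (Section 3.4). All other steps are *main steps*. Rough estimation divides time into $O(\log T)$ phases. At the start of a phase, it supplies a set $I\subseteq[N]$ and powers of two $\tilde v_i\in[1/T,1]$, for $i\in I$, such that
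$$z_i:=v_i/\tilde v_i\quad\text{satisfies}\quad 0<z_i\le Bz_j\quad\text{for all }i,j\in I.\tag{1}$$
In Sections 3.1–3.3 we fix a phase with $I\neq\emptyset$, condition on the history at its start, and assume (1). Sums over $t$ run over the main steps of this phase, and all assortments are subsets of $I$.

### 3.1 Algorithmic Framework with Virtual Arms

**Definition 1 (Virtual arm).** A virtual arm is a tuple $x=(a,s,W,A)$. Here $a\in I$ is the *anchor*, $s\le K$ is a positive multiple of $\min_i\tilde v_i$, and $W,A$ are multiples of $T^{-3}$ with $0\le A\le W$ and $0<W\le2Bs$. We set
$$\rho_x=\frac AW,\qquad q_t(x)=\frac{z_aW}{w_t+z_aW},\qquad R_t(x)=\zeta_t+(\rho_x-\zeta_t)q_t(x).$$
There is also an *empty arm*, with $\rho_x=q_t(x)=0$ and $R_t(x)=\zeta_t$.

Thus $x$ behaves like a single item with weight $z_aW$ and reward $\rho_x$. There are $T^{O(1)}$ arms.

**Features.** Group the arms into *blocks* according to $(a,\lfloor\log_2W\rfloor)$. Put
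$$\xi_x=1-\frac{W}{1.5\cdot2^{\lfloor\log_2W\rfloor}}\in[-\tfrac13,\tfrac13].$$
The empty arm forms its own block and has $\xi_x=0$. Each block receives $d_0=1+\lceil2\log_3T\rceil$ coordinates. The vector $\phi(x)\in\mathbb R^D$ equals $(1,\xi_x,\dots,\xi_x^{d_0-1})$ on the coordinates of the block of $x$, and is zero elsewhere. Note that $D\lesssim N\iota^2$.

**Algorithmic Framework.** A virtual arm cannot be offered, so we assume a procedure WITNESS. At step $t$, it either rejects an arm $x$, or returns an assortment $S_t(x)$ and a number $\beta_t(x)\in[0,4B^2]$. We want these to satisfy
$$\max\big\{|q_t(S_t(x))-q_t(x)|,\ |R_t(S_t(x))-R_t(x)|\big\}\le\beta_t(x)\,q_t(S_t(x)).\tag{2}$$
For the empty arm, it always returns $\emptyset$ and $0$.

> **Algorithm 1: EXP-VIRTUAL.** Let $C_1=1+4B^2$, $\eta=(DT)^{-1/2}$ and $\gamma=4C_1\eta D$. If $\gamma>1/2$, always offer $\emptyset$. Otherwise, start with all arms alive and do the following at each main step $t$.
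>
> 1. Call WITNESS on every alive arm, and permanently remove the rejected arms.
> 2. On the alive arms, let $\bar p_t(x)\propto\exp(\eta\sum_{t'<t}\hat g_{t'}(x))$. Let $p_t=(1-\gamma)\bar p_t+\gamma p_t^\circ$, where $p_t^\circ$ is the design of Lemma A.2 for their features.
> 3. Draw $x_t\sim p_t$, offer $S_t=S_t(x_t)$, and set $\beta_t=\beta_t(x_t)$.
> 4. Let $\Sigma_t=\sum_xp_t(x)\phi(x)\phi(x)^\top$ and $\Phi_t(x,x')=\phi(x)^\top\Sigma_t^{+}\phi(x')$. For every alive $x$, set
> $$g_t(x)=\big(\chi_t\rho_x+(1-\chi_t)y_t\big)\Phi_t(x,x_t)+\chi_t\beta_t|\Phi_t(x,x_t)|,$$
> $$\hat g_t(x)=g_t(x)+\eta C_1^2\,\Phi_t(x,x).$$

The second term of $g_t$ compensates for the simulation error. It is paid only when a sale occurs, which is also when the seller learns about the ratios.

Let $\mathbb E_t$ condition on everything before the draw of $x_t$, including the adversary's current choice. Define $Q_t=\mathbb E_t[\chi_t\beta_t^2]$ and $Q=\sum_tQ_t$. We prove the following in Appendix B.

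**Lemma 1 (EXP-VIRTUAL).** With high probability, if (2) holds for all alive arms throughout the phase, then every arm $x$ that is never rejected satisfies
$$\sum_t\big(R_t(x)-R_t(S_t)\big)\lesssim\iota^2\sqrt{NT}+\sqrt{\iota TQ}.$$

### 3.2 Duels and Ratio Estimation

**Duels.** Let $\pi_S(i)=\tilde v_i/\tilde v(S)$ for $i\in S$. When item $i$ is sold at a main step, we draw $j\sim\pi_{S_t}$. If $j\ne i$, we record a *duel* between $i$ and $j$, won by $i$.

**Proposition 1.** Given the past, the adversary's current choice, $x_t$, and the unordered pair $\{i,j\}$, item $i$ wins with probability $z_i/(z_i+z_j)$.

*Proof.* The probability of selling $i$ and drawing $j$ is $z_i\tilde v_i\tilde v_j/\big((w_t+v(S_t))\tilde v(S_t)\big)$. Apart from the factor $z_i$, this is symmetric in $i$ and $j$. ∎

**Estimation Procedure.** We maintain growing graphs $G_0,\dots,G_{\lceil\log_2T\rceil}$ on $I$. An edge of $G_k$ carries a permanent label $\ell_k(i,j)=-\ell_k(j,i)$, which is meant to be within $\epsilon_k=2^{-k}b$ of $\ln(z_i/z_j)$. The graph $G_0$ is complete with zero labels, and the other graphs start empty. *Clipping* means projecting onto $[-b,b]$.

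The idea is to express each $z_i$ as a known multiple of a weighted average over the items. Two items whose averaging distributions nearly agree have a nearly known ratio. If an item keeps meeting opponents with different distributions, we mix their distributions into its own. Each mixing raises the entropy, so it can happen only a few times.

We use the parameters
$$\bar\sigma=2\lceil\log_2N\rceil,\quad\tau=\frac1{8B^4\bar\sigma},\quad H=\Big\lceil\frac{2\ln N}{\tau^2}\Big\rceil,\quad\alpha_k=\frac{\epsilon_k}{4H},\quad M_k=\Big\lceil\frac{1024B^4\iota}{\alpha_k^2}\Big\rceil.$$

> **Algorithm 2: EST-RATIO.** Keep a separate *cell* $(k,a,\sigma)$ for each level $k\ge1$, center $a\in I$ and radius $\sigma\in[\bar\sigma]$. Its members are the items within $\sigma$ hops of $a$ in $G_{k-1}$. Apply Join and Certify exhaustively at the start and after processing each duel.
>
> - **Join.** When $i$ becomes a member, let $\ln\hat z_i$ be the clipped sum of labels along a path of at most $\sigma$ hops from $i$ to $a$ in $G_{k-1}$. Give $i$ height $0$, an empty buffer, and the record $(m_i^0,\kappa_i^0)$, where $m_i^0=\hat z_i$ and $\kappa_i^0$ is the point mass at $i$.
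> - **Certify.** Let $i\ne j$ be members with $\{i,j\}\notin G_k$, and let $h$ be the smaller of their heights. If $\kappa_i^h$ and $\kappa_j^h$ have total variation distance at most $\tau$, add $\{i,j\}$ to $G_k$ with label $\ln(m_i^h/m_j^h)$.
> - **Store.** The *level* of a duel $\{i,j\}$ is the least $k$ with $\{i,j\}\notin G_k$. Discard the duel if there is no such $k$. Otherwise, in every level-$k$ cell containing both items, put the duel in the buffer of the item of smaller height. Break ties by index.
> - **Update.** Suppose that $i$ has height $h$ and its buffer reaches $M_k$ duels. Let $\mathcal J$ be the multiset of opponents it beat, and let $F$ be its number of losses. Compute
> $$m'=\frac1F\sum_{j\in\mathcal J}m_j^h,\qquad\kappa'=\frac{\sum_{j\in\mathcal J}m_j^h\kappa_j^h}{\sum_{j\in\mathcal J}m_j^h},$$
> $$\kappa_i^{h+1}=\frac{\kappa_i^h+\kappa'}2,\qquad\frac1{m_i^{h+1}}=\frac12\Big(\frac1{m_i^h}+\frac1{m'}\Big).$$
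> Raise the height of $i$ by one and empty its buffer. Old records are kept.

By the Store rule, all opponents in an update have height at least $h$. If $F=0$ or $\mathcal J=\emptyset$, the seller offers $\emptyset$ at the remaining main steps of the phase. With high probability this never happens.

To define the output, give the edges of $G_k$ length $\epsilon_k$. Let $d(i,j)$ be the shortest-path distance in the union of the graphs, and let $\ell(i,j)$ be the clipped sum of labels along a shortest path. Then $d$ is a metric bounded by $b$, and it never increases with time. We prove the following in Appendix C.

**Lemma 2 (EST-RATIO).** With high probability:

(a) At all times, $|\ell(i,j)-\ln(z_i/z_j)|\le d(i,j)$ for all $i,j\in I$.

(b) The sum of $d(i,j)^2$ over all duels $\{i,j\}$, each evaluated just before its duel, is $O(N\iota^{13})$.

### 3.3 Witnesses for Virtual Arms

Let $d_t$ and $\ell_t$ be the outputs of EST-RATIO at the start of step $t$. The *uncertainty* of a nonempty assortment is
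$$U_t(S)=\frac1T+\sum_{i,j\in S}\pi_S(i)\pi_S(j)\,d_t(i,j).$$
Its *discrepancy* from an arm $x=(a,s,W,A)$ is
$$\mathrm{dis}_t(S,x)=\frac1s\bigg(\Big|W-\sum_{i\in S}\tilde v_ie^{\ell_t(i,a)}\Big|+\Big|A-\sum_{i\in S}\tilde v_ir_ie^{\ell_t(i,a)}\Big|+2B\sum_{i\in S}\tilde v_i\,d_t(i,a)\bigg).$$

**Definition 2 (Witness).** An assortment $S$ with $|S|\le K$ is a *$\lambda$-witness* of $x$ at step $t$ if $\tilde v(S)=s$ and $\mathrm{dis}_t(S,x)\le\lambda U_t(S)$.

WITNESS scans a list of polynomially many assortments for a $\lambda$-witness $S$ of $x$. If it finds one, it returns $S$ and
$$\beta_t(x)=B\min\{4B,\lambda U_t(S)\}.$$
Otherwise it rejects $x$. Appendix D specifies the list and a value $\lambda\lesssim\iota^4$, and proves the following.

**Lemma 3 (WITNESS).** WITNESS runs in expected polynomial time. With high probability:

(a) Inequality (2) holds for all alive arms throughout the phase.

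(b) For every $S\subseteq I$ with $|S|\le K$, some arm $x$ is never rejected and satisfies $|R_t(x)-R_t(S)|\le B/T$ for all $t$.

(c) $Q\lesssim N\iota^{21}$.

### 3.4 Layer-based Rough Estimation

As in [27], we sort the items into dyadic layers. Here this cannot be done in advance, because the adversary can suppress the sales of light items for as long as it wishes. We therefore probe at a low rate throughout the horizon. An item that does not sell when probed could not have earned much either.

> **Algorithm 3: EST-LAYER.** Let $L=4\iota$, and start with the pool $P=[N]$. Each step is independently a probing step with probability $\gamma_0=\sqrt{N/T}$. At a probing step, offer a uniformly random subset of $P$ of size $\min\{K,|P|\}$. Let $n_i$ count the sales of $i$ at probing steps.
>
> - Phase $0$ ends when some item $o$ first reaches $n_o=L$. Set $\tilde v_o=1$. This item stays in the pool forever.
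> - Phase $j\ge1$ ends when $n_o$ reaches $2^jL$. If an item $i\ne o$ reaches $n_i=L$ during phase $j$, set $\tilde v_i=2^{-j}$ and remove $i$ from the pool.
> - Let $I_j$ be the set of items whose value $\tilde v_i$ was set before phase $j$ began.

There are at most $1+\log_2T$ phases. Also $\tilde v_i\ge1/T$, because phase $j\ge1$ begins only if $2^{j-1}L\le T$. We prove the following in Appendix E.

**Lemma 4 (EST-LAYER).** With high probability, there are $O(\sqrt{NT}+\iota)$ probing steps, every $I_j$ satisfies (1), and every phase $j$ satisfies
$$\sum_{t\text{ in phase }j}\ \max_{|S|\le K}q_t(S\setminus I_j)\lesssim\iota\sqrt{NT}.$$

### 3.5 Putting Everything Together

We run EST-LAYER throughout. At the main steps of phase $0$ we offer $\emptyset$. In each later phase $j$, we start fresh copies of EXP-VIRTUAL and EST-RATIO on $I_j$.

**Theorem 1.** For every instance and every adaptive adversary, with probability at least $1-\delta$, this algorithm satisfies
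$$\mathrm{Reg}_T=O\big(\sqrt{NT}\,\log^{12}(T/\delta)\big).$$
Its expected running time is polynomial in $N$, $T$ and $\log(1/\delta)$.

The proof is in Appendix F. We have not tried to optimize the exponent or the running time.

The theorem also covers heterogeneous buyers. If the $w_t$ are i.i.d., demand follows a mixed logit model in which the outside weight has an arbitrary unknown distribution on $[1,\infty)$. Taking $\delta=1/T$ gives $\widetilde O(\sqrt{NT})$ expected regret against the optimal assortment of that model.

## 4 Learning under Competition

**Theorem 2.** In Problem 2, suppose that each seller independently runs the algorithm of Theorem 1 with confidence parameter $\delta/n$. With probability at least $1-\delta$, the empirical distribution of play after $T$ buyers is an $\varepsilon$-coarse correlated equilibrium, where
$$\varepsilon=O\big(\sqrt{N/T}\,\log^{12}(nT/\delta)\big).$$

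*Proof.* Pad each catalog to size $N$ with items of weight zero. A given seller faces Problem 1 with $\zeta_t=0$ and with $w_t$ equal to one plus the total weight offered by the others. Given the past, this $w_t$ is independent of the seller's current random bits. The seller's largest average gain from switching to a fixed assortment is $\mathrm{Reg}_T/T$. Apply Theorem 1 and a union bound. ∎

No seller needs to know its rivals' catalogs, rewards or actions. Each seller also keeps its own regret guarantee if the rivals abandon the algorithm.

## 5 Discussion on Lower Bounds

For $2\le K\le N/4$ and $T\ge N$, every algorithm has expected regret $\Omega(\sqrt{NT})$ on some instance with $w_t\equiv1$ and $\zeta_t\equiv0$ [9]. Theorem 1 is therefore optimal up to logarithmic factors in this range. Taking $n=1$ shows the same for Theorem 2. By [17], the rate cannot survive if the adversary also controls the item weights.

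A small example shows why a new algorithm is needed. Let $N=K=2$, $v=(1,1)$, $r=(1,1/3)$ and $\zeta_t=0$. Let the $w_t$ be i.i.d. uniform on $\{1,10\}$. The assortment $\{1\}$ earns $13/44$ in expectation and is optimal, while $\{1,2\}$ earns $5/18$.

Choices from $\{1,2\}$ have the same law as in the stationary instance $v'=(5/14,5/14)$. In that instance $\{1,2\}$ is optimal, because $\{1\}$ earns only $5/19$. When $N=K$, the regret algorithm of [27] offers the full set unless it rejects an item. On $v'$, it rejects nothing with probability at least $1-1/T$. With the same probability it offers $\{1,2\}$ throughout our example, so its expected regret is linear.

The example also explains our benchmark. The best assortment for each realized $w_t$ earns $11/36$ on average, whereas no algorithm can earn more than $13/44$. Sublinear regret against the stepwise optimum is therefore impossible.

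## 6 Conclusion

The $\widetilde O(\sqrt{NT})$ rate of the MNL-bandit requires stable preferences only among the seller's own items. The rest of the market may be hidden and adversarial.

Our algorithm has large logarithmic factors and a running time of high degree, so a practical version remains open. The convention $v_i\le w_t$ is used only in Lemma 4, and it would be good to remove it. Another question is whether the fully gap-dependent bounds of [27] extend to a random outside option with unknown distribution.

---

# Appendices

## A Concentration Inequalities and Other Tools

The first lemma is a standard form of Freedman's inequality [13].

**Lemma A.1.** Let $(X_t)$ be adapted to a filtration, and let $\mathbb E_t$ be the conditional expectation before $X_t$ is revealed.

(a) Fix $\eta>0$ with $|\eta X_t|\le1$. With probability at least $1-2e^{-\iota}$, for all $n$,
$$\Big|\sum_{t\le n}(X_t-\mathbb E_tX_t)\Big|\le\eta\sum_{t\le n}\mathbb E_tX_t^2+\frac\iota\eta.$$

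(b) If $X_t\in[0,1]$ and $\Lambda_n=\sum_{t\le n}\mathbb E_tX_t$, then with the same probability, $|\sum_{t\le n}X_t-\Lambda_n|\le\Lambda_n/2+2\iota$ for all $n$.

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb E_te^{\pm\eta X_t}\le\exp(\pm\eta\mathbb E_tX_t+\eta^2\mathbb E_tX_t^2)$. Apply Ville's inequality to the two resulting supermartingales. For (b), take $\eta=1/2$. ∎

**Lemma A.2 ([20, 19]).** Given finitely many nonzero vectors in $\mathbb R^D$, one can compute in polynomial time a distribution $p^\circ$ on them with the following properties. The range of its second-moment matrix $\Sigma^\circ$ is their span, and each of the vectors satisfies $\phi^\top(\Sigma^\circ)^+\phi\le2D$.

**Lemma A.3 ([10, 23]).** Given a metric $d$ on at most $N$ points, one can compute in expected polynomial time $O(\log^2N)$ real functions $\psi_l$ such that
$$\frac{d(i,j)}{O(\log N)}\le\sum_l|\psi_l(i)-\psi_l(j)|\le d(i,j)\quad\text{for all }i,j.$$

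## B Proof for Section 3.1

*Proof of Lemma 1.* If $\gamma>1/2$, then $T\lesssim D$, and the trivial bound $T\lesssim\sqrt{DT}$ suffices. Assume $\gamma\le1/2$. Then $D\le T$ and $\bar p_t\le2p_t$.

**Step 1: the kernel.** The matrix $\Sigma_t$ is block diagonal, so $\Phi_t$ vanishes between different blocks. Its range contains the features of all alive arms. Hence, for every alive $x$ and every vector $\theta$,
$$\sum_{x'}p_t(x')\Phi_t(x,x')\langle\phi(x'),\theta\rangle=\langle\phi(x),\theta\rangle,\qquad\sum_{x'}p_t(x')\Phi_t(x,x')^2=\Phi_t(x,x).\tag{3}$$
The sum of $p_t(x)\Phi_t(x,x)$ over a block is the rank of that block of $\Sigma_t$, which is at most $d_0$. The sum over all arms is at most $D$.

Lemma A.2 and Cauchy–Schwarz give $|\Phi_t|\le2D/\gamma=1/(2C_1\eta)\le T$. Moreover $|g_t(x)|\le C_1|\Phi_t(x,x_t)|$ and $\eta C_1^2\Phi_t(x,x)\le C_1/2$. It follows that
$$\eta|g_t|\le\tfrac12,\qquad\eta|\hat g_t|\le1,\qquad\mathbb E_tg_t(x)^2\le C_1^2\Phi_t(x,x),\qquad\mathbb E_t\langle\bar p_t,\hat g_t^2\rangle\lesssim D.\tag{4}$$
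These bounds do not use (2). The applications of Lemma A.1 below are therefore valid unconditionally.

**Step 2: the bias.** In the block $(a,p)$, put $\vartheta=1.5\cdot2^pz_a/(w_t+1.5\cdot2^pz_a)\in[0,1]$. Then
$$q_t(x)=\frac{\vartheta(1-\xi_x)}{1-\vartheta\xi_x}=\sum_{j\ge0}\vartheta^{j+1}(1-\xi_x)\xi_x^j.$$
The terms with $j\ge d_0-1$ contribute at most $2\cdot3^{-(d_0-1)}\le2T^{-2}$. The remaining terms form a polynomial in $\xi_x$ of degree at most $d_0-1$.

Fix an alive arm $x$, and let $f(x')=\zeta_t+(\rho_x-\zeta_t)q_t(x')$. This function is uniformly within $2T^{-2}$ of a linear function of $\phi(x')$, and $f(x)=R_t(x)$. By (3),
$$\Big|\sum_{x'}p_t(x')\Phi_t(x,x')f(x')-R_t(x)\Big|\le2T^{-2}(T+1)\le\frac4T.$$
Given $x_t=x'$, the variable $\chi_t\rho_x+(1-\chi_t)y_t$ has mean $\zeta_t+(\rho_x-\zeta_t)q_t(S_t(x'))$. By (2), this differs from $f(x')$ by at most $\mathbb E_t[\chi_t\beta_t\mid x_t=x']$. With $\mathrm{bias}_t(x)=\mathbb E_t[\chi_t\beta_t|\Phi_t(x,x_t)|]$, we obtain
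$$R_t(x)-\frac4T\le\mathbb E_tg_t(x)\le R_t(x)+\frac4T+2\,\mathrm{bias}_t(x).\tag{5}$$

Let $p_t[x']$ be the mass of the block of $x'$. By Cauchy–Schwarz and (3),
$$\sum_xp_t(x)|\Phi_t(x,x')|\le\sqrt{p_t[x']\,\Phi_t(x',x')}.$$
Summing block by block gives $\mathbb E_t\big[p_t[x_t]\Phi_t(x_t,x_t)\big]\le d_0$. Another use of Cauchy–Schwarz yields
$$\langle p_t,\mathrm{bias}_t\rangle\le\sqrt{d_0Q_t}.\tag{6}$$

**Step 3: the comparator.** For every arm $x$, apply Lemma A.1(a) to $g_t(x)$, set to zero after rejection. By (4) and (5), every arm that is never rejected satisfies
$$\sum_tR_t(x)\le\sum_t\hat g_t(x)+4+\iota/\eta.$$

Let $Z_t=\langle\bar p_t,\hat g_t+\eta\hat g_t^2\rangle$. The update at step $t$ multiplies the total exponential weight of the alive arms by at most $1+\eta Z_t$. Rejections only decrease this weight. Initially it is $T^{O(1)}$, so
$$\sum_t\hat g_t(x)\le\sum_tZ_t+O(\iota/\eta).$$
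We have $|\eta Z_t|\le2$ and $Z_t^2\le4\langle\bar p_t,\hat g_t^2\rangle$. Lemma A.1(a) with parameter $\eta/2$ gives
$$\sum_tZ_t\le\sum_t\mathbb E_tZ_t+O(\eta DT+\iota/\eta).$$

**Step 4: the seller.** By (2),
$$\langle\bar p_t,R_t\rangle\le\langle p_t,R_t\rangle+\gamma\le\mathbb E_tR_t(S_t)+\sqrt{Q_t}+\gamma.$$
Together with (4)–(6), this gives
$$\mathbb E_tZ_t\le\mathbb E_tR_t(S_t)+O\big(\eta D+1/T+\sqrt{d_0Q_t}\big).$$
Lemma A.1(a) with parameter $T^{-1/2}$ gives $\sum_t\mathbb E_tR_t(S_t)\le\sum_tR_t(S_t)+O(\iota\sqrt T)$. Finally, $\sum_t\sqrt{d_0Q_t}\le\sqrt{d_0TQ}$ and $\eta DT+\iota/\eta\lesssim\iota^2\sqrt{NT}$. Combining these bounds proves the lemma. ∎

## C Proof for Section 3.2

We divide the proof of Lemma 2 into three lemmas. We write $u=u'e^{\pm\alpha}$ for $|\ln(u/u')|\le\alpha$.

**Lemma C.1 (Heights).** No height exceeds $H$.

*Proof.* We show by induction that every $\kappa_i^h$ has Shannon entropy at least $h\tau^2/2$. This is clear for $h=0$.

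Suppose a duel against $j$ is stored at $i$ while $i$ has height $h$. The pair was not certified at that time, so $\kappa_i^h$ and $\kappa_j^h$ have total variation distance greater than $\tau$. Let $\kappa$ be their midpoint. By Pinsker's inequality,
$$\mathrm{Ent}(\kappa)-\frac{\mathrm{Ent}(\kappa_i^h)+\mathrm{Ent}(\kappa_j^h)}2=\frac{\mathrm{KL}(\kappa_i^h\|\kappa)+\mathrm{KL}(\kappa_j^h\|\kappa)}2\ge\frac{\tau^2}2.$$
The distribution $\kappa_i^{h+1}$ is a convex combination of such midpoints. Concavity of entropy completes the induction. Since entropy is at most $\ln N$, the lemma follows. ∎

**Lemma C.2 (Labels).** With high probability, all updates are defined, and every label of every $G_k$ has error at most $\epsilon_k$.

*Proof.* Fix a cell $(k,a,\sigma)$, an item $i$ and a height $h\le T$. Whether a duel enters the corresponding buffer is determined before its winner is revealed. For such a duel against $j$, let
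$$X=\frac{z_j}{z_i}\,\mathbb I\{i\text{ wins}\}-\mathbb I\{i\text{ loses}\}.$$
By Proposition 1, $X$ has conditional mean zero. Also $|X|\le B$, and $i$ loses with conditional probability at least $1/(2B)$.

Apply Lemma A.1(a) with parameter $\sqrt{\iota/M_k}/B$ to these variables, and Lemma A.1(b) to the loss indicators. If the buffer fills, we get
$$\Big|\sum X\Big|\le2B\sqrt{M_k\iota},\qquad F\ge\frac{M_k}{4B}-2\iota\ge\frac{M_k}{8B}.$$
Thus $|\sum X|/F\le\alpha_k/2\le1/2$, which implies
$$\frac1F\sum_{j\in\mathcal J}z_j=z_ie^{\pm\alpha_k}.\tag{7}$$
There are $T^{O(1)}$ buffers to consider. With high probability, all updates are therefore defined and satisfy (7).

We now induct on $k$. The case $k=0$ is (1). In a cell $(k,a,\sigma)$, define $u_i=z_i/(z_a\hat z_i)$ for each member $i$. We claim that every record satisfies
$$m_i^h\langle\kappa_i^h,u\rangle=\frac{z_i}{z_a}\,e^{\pm h\alpha_k}.\tag{8}$$
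For $h=0$ this is an identity. In an update, (7) and the claim at height $h$ give
$$m'\langle\kappa',u\rangle=\frac1F\sum_{j\in\mathcal J}m_j^h\langle\kappa_j^h,u\rangle=\frac{z_i}{z_a}\,e^{\pm(h+1)\alpha_k}.$$
Divide this relation by $m'$, divide (8) by $m_i^h$, and average the two. This proves the claim at height $h+1$.

By clipping and the induction hypothesis for $G_{k-1}$, all members satisfy $|\ln u_i|\le E:=\min\{2b,\,2\bar\sigma\epsilon_k\}$. When $\{i,j\}$ is certified, we therefore have
$$\Big|\ln\frac{\langle\kappa_i^h,u\rangle}{\langle\kappa_j^h,u\rangle}\Big|\le\tau(e^{2E}-1)\le2\tau EB^4\le\frac{\epsilon_k}2.$$
By (8) and Lemma C.1, the new label has error at most $\epsilon_k/2+2H\alpha_k=\epsilon_k$. ∎

**Lemma C.3 (Counting).** There are $O(N\iota^{12}/\epsilon_k^2)$ duels of level $k$.

*Proof.* Let $\mathcal B(i,\sigma)$ be the current ball of $\sigma$ hops around $i$ in $G_{k-1}$. When a copy of a duel is stored at item $i$ in a cell $(k,a,\sigma)$, give it the weight $1/|\mathcal B(i,\sigma)|$. We count the total weight in two ways.

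Consider a duel $\{i,j\}$ of level $k$. It is an edge of $G_{k-1}$. Some $\sigma\in\{1,3,\dots,\bar\sigma-1\}$ satisfies
$$|\mathcal B(i,\sigma+1)|\le2|\mathcal B(i,\sigma-1)|,$$
since otherwise $|\mathcal B(i,\bar\sigma)|>N$. For every $a\in\mathcal B(i,\sigma-1)$, the cell $(k,a,\sigma)$ contains both items and stores a copy. Both $\mathcal B(i,\sigma)$ and $\mathcal B(j,\sigma)$ lie in $\mathcal B(i,\sigma+1)$. The copies of this duel thus have total weight at least $1/2$.

Now fix $i$ and $\sigma$, and list the centers in the order in which they enter $\mathcal B(i,\sigma)$. In the cell of the $p$-th center, each copy stored at $i$ has weight at most $1/p$. By Lemma C.1, there are at most $(H+1)M_k$ such copies. The total weight is therefore at most $N\bar\sigma(1+\ln N)(H+1)M_k$.

The lemma follows from $\bar\sigma\lesssim\iota$, $H\lesssim\iota^3$ and $M_k\lesssim\iota^7/\epsilon_k^2$. ∎

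*Proof of Lemma 2.* For (a), sum the bounds of Lemma C.2 along a shortest path. By (1), clipping does not increase the error. For (b), a duel of level $k$ has $d(i,j)\le2\epsilon_k$, and a discarded duel has $d(i,j)\le b/T$. Sum Lemma C.3 over the $O(\iota)$ levels. ∎

## D Proofs for Section 3.3

### D.1 The Witness Search

Let $J=1+\lfloor\log_2(bT+1)\rfloor$ and $\lambda_0=9BJ$. Let $\Gamma\ge1$, with $\Gamma=O(\log^3N)$, bound the product of the distortion and the number of functions in Lemma A.3. Set $\lambda=6\Gamma\lambda_0$.

**Lemma D.1.** At each step, one can construct in expected polynomial time a list of assortments with the following property. Every arm that has a $\lambda_0$-witness has a $\lambda$-witness in the list.

*Proof.* We drop the index $t$. Apply Lemma A.3 to $d$. Consider an anchor $a$, a function $\psi=\psi_l$, and a value $\mu\in\psi(I)$. The *signature* of $S$ has eight entries. The first four are
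$$|S|,\qquad\tilde v(S),\qquad\tilde v(S\cap\{\psi<\mu\}),\qquad\tilde v(S\cap\{\psi>\mu\}).$$
The other four are the sums over $i\in S$ of
$$\tilde v_ie^{\ell(i,a)},\qquad\tilde v_ir_ie^{\ell(i,a)},\qquad2B\tilde v_i\,d(i,a),\qquad\tilde v_i|\psi(i)-\mu|,$$
where each summand is rounded down to a multiple of $T^{-3}$.

Signatures are additive over items and take $T^{O(1)}$ values. Dynamic programming over the items therefore finds one set for each attainable signature with $1\le|S|\le K$. The list consists of these sets, over all choices of $(a,\psi,\mu)$.

Let $S$ be a $\lambda_0$-witness of $x=(a,s,W,A)$. For independent $i,j\sim\pi_S$, some $\psi$ satisfies $\mathbb E|\psi(i)-\psi(j)|\ge(U(S)-1/T)/\Gamma$. Let $\mu\in\psi(S)$ be a median of $\psi$ under $\pi_S$. The triangle inequality gives
$$\mathbb E_{\pi_S}|\psi-\mu|\ge\frac{U(S)-1/T}{2\Gamma}.$$

Let $S'$ be the listed set with the same signature as $S$. Then $\tilde v(S')=s$, and $\mu$ is also a median under $\pi_{S'}$. Each of the four unrounded sums differs between $S$ and $S'$ by at most $KT^{-3}\le s/T$. Since $\psi$ is $1$-Lipschitz and a median minimizes mean absolute deviation,
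$$U(S')\ge\frac1T+\mathbb E_{\pi_{S'}}|\psi-\mu|\ge\mathbb E_{\pi_S}|\psi-\mu|.$$
As $U(S')\ge1/T$, we get $U(S)\le(2\Gamma+1)U(S')$. Hence
$$\mathrm{dis}(S',x)\le\lambda_0U(S)+3/T\le\lambda U(S').\qquad∎$$

### D.2 Proof of Lemma 3

We start with a perturbation identity. For $f(W,A)=(w\zeta+A)/(w+W)$,
$$f(W',A')-f(W,A)=\frac{(A'-A)-f(W,A)(W'-W)}{w+W'}.\tag{9}$$
Here $f(W,A)\in[0,1]$ whenever $0\le A\le W$ and $\zeta\in[0,1]$.

Let $x=(a,s,W,A)$, and let $S$ satisfy $\tilde v(S)=s$. Define
$$W_S=\frac{v(S)}{z_a},\qquad A_S=\frac1{z_a}\sum_{i\in S}v_ir_i,\qquad\mathrm{err}(S,x)=\frac{|W-W_S|+|A-A_S|}s.$$
By (1), $W_S\in[s/B,Bs]$, and so $\mathrm{err}(S,x)\le4B$.

Apply (9) with $w=w_t/z_a$ and $(W',A')=(W_S,A_S)$. For sale probabilities, use the same identity with $\zeta=0$, $A=W$ and $A'=W'$. Since $1/(w+W_S)=q_t(S)/W_S$, we obtain
$$\max\{|q_t(S)-q_t(x)|,\ |R_t(S)-R_t(x)|\}\le B\,\mathrm{err}(S,x)\,q_t(S).\tag{10}$$

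We now work on the event of Lemma 2. The mean value theorem gives $|e^{\ell_t(i,a)}-z_i/z_a|\le Bd_t(i,a)$. With $\mathrm{rad}_t(S,a)=\sum_{i\in S}\pi_S(i)d_t(i,a)$, it follows that
$$\mathrm{err}(S,x)\le\mathrm{dis}_t(S,x)\le\mathrm{err}(S,x)+4B\,\mathrm{rad}_t(S,a).\tag{11}$$

**(a)** By (11), a $\lambda$-witness has $\mathrm{err}(S,x)\le\min\{4B,\lambda U_t(S)\}$. Now apply (10).

**(b)** For $S=\emptyset$, take the empty arm. Otherwise, $U_t(S)$ is nonincreasing in $t$ and lies in $[1/T,\,b+1/T]$. Split the main steps into at most $J$ intervals on which $\lfloor\log_2(TU_t(S))\rfloor$ is constant. Let $t_1,t_2,\dots$ be the first steps of these intervals.

At every step, $\sum_a\pi_S(a)\,\mathrm{rad}_t(S,a)\le U_t(S)$. By averaging, some $a\in S$ satisfies
$$\sum_j\frac{\mathrm{rad}_{t_j}(S,a)}{U_{t_j}(S)}\le J.$$
For $t$ in the $j$-th interval, monotonicity gives
$$\mathrm{rad}_t(S,a)\le\mathrm{rad}_{t_j}(S,a)\le JU_{t_j}(S)\le2JU_t(S).$$
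This anchor is chosen in hindsight. That is allowed because Lemma 1 holds for all arms simultaneously.

Let $s=\tilde v(S)$, and round $W_S$ and $A_S$ up to multiples $W$ and $A$ of $T^{-3}$. Then $x=(a,s,W,A)$ is an arm, and $\mathrm{err}(S,x)\le2T^{-2}\le1/T$. By (11), at every step,
$$\mathrm{dis}_t(S,x)\le1/T+8BJ\,U_t(S)\le\lambda_0U_t(S).$$
By Lemma D.1, $x$ is never rejected. By (10), $|R_t(x)-R_t(S)|\le B/T$.

**(c)** Let $X_t=d_t(i,j)^2$ if step $t$ produces a duel $\{i,j\}$, and let $X_t=0$ otherwise. Given a sale from $S$, item $i$ is sold with probability $v_i/v(S)\ge\pi_S(i)/B$. Jensen's inequality therefore gives
$$\mathbb E_tX_t\ge B^{-1}\,\mathbb E_t\big[\chi_t\,(U_t(S_t)-1/T)^2\big].$$
Since $\beta_t\le B\lambda U_t(S_t)$ whenever a sale occurs, $Q_t\lesssim\lambda^2(\mathbb E_tX_t+T^{-2})$.

Apply Lemma A.1(b) to $X_t/b^2$. With Lemma 2(b), it gives
$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+4b^2\iota\lesssim N\iota^{13}.$$
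As $\lambda\lesssim\iota^4$, we conclude that $Q\lesssim N\iota^{21}$. ∎

## E Proof for Section 3.4

*Proof of Lemma 4.* The bound on the number of probing steps follows from Lemma A.1(b).

Let $\omega_t(i)$ be the probability that step $t$ is a probing step at which $i$ is sold, given the past and $w_t$. Let $G$ denote the random subset of the pool. For $i\in P$,
$$\omega_t(i)=\gamma_0\min\Big\{1,\frac K{|P|}\Big\}\,v_i\ \mathbb E\Big[\frac1{w_t+v(G)}\,\Big|\,i\in G\Big].\tag{12}$$
Exchanging two pool items $i$ and $i'$ couples the two conditional laws of $G$. It changes $v(G)$ by at most $1\le w_t$, so it changes the denominator by a factor of at most $2$. Let $\Lambda_i$ be the running sum of $\omega_t(i)$. Up to the step at which one of the two items leaves the pool, we have
$$\Lambda_i\,v_{i'}\le2\Lambda_{i'}\,v_i.\tag{13}$$

By Lemma A.1(b), with high probability, $|n_i-\Lambda_i|\le\Lambda_i/2+L/2$ for all items at all times. Hence $n_i/3\le\Lambda_i\le3n_i$ when $n_i\ge L$, and $\Lambda_i\le3L$ when $n_i\le L$.

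Throughout phase $j\ge1$, we have $2^{j-1}L\le n_o\le2^jL$. If $i$ leaves the pool during this phase, then (13), used in both directions, gives
$$\frac{2^{-j}}{18}\le\frac{v_i}{v_o}\le36\cdot2^{-j}.\tag{14}$$
Thus every $z_i$, including $z_o$, lies in $[v_o/18,\,36v_o]$. This proves (1) with $B=648$.

By the same argument, the upper bound in (14) holds for every $i\ne o$ that is in the pool when phase $j$ begins. These are exactly the items outside $I_j$. Put $f=36K2^{-j}v_o$. Every assortment then satisfies $q_t(S\setminus I_j)\le f/(w_t+f)$.

Every probed set in this phase has weight at most $v_o+f\le w_t+f$. By (12),
$$\omega_t(o)\ge\frac{\gamma_0K}N\cdot\frac{v_o}{2(w_t+f)},\qquad\text{so}\qquad q_t(S\setminus I_j)\le72\cdot2^{-j}\frac N{\gamma_0}\,\omega_t(o).$$
Since $\Lambda_o\le3\cdot2^jL$, the sum over the phase is at most $216LN/\gamma_0=216L\sqrt{NT}$.

In phase $0$, let $i$ be a heaviest item and put $f=Kv_i$. By (12), every assortment satisfies $q_t(S)\le f/(w_t+f)\le(N/\gamma_0)\,\omega_t(i)$. Since $\Lambda_i\le3L$, the sum over this phase is at most $3L\sqrt{NT}$. ∎

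## F Proof for Section 3.5

*Proof of Theorem 1.* Whether (1) holds in a phase is determined when the phase begins. We can therefore apply Lemmas 1–3 conditionally to each phase in which it holds. Together with Lemma 4, the total failure probability is $T^{O(1)}e^{-\iota}$, where the exponent of $T$ does not depend on $c$. This is at most $\delta$ when $c$ is large enough. We work outside the failure event.

Fix any $S$ with $|S|\le K$. By (9),
$$R_t(S)\le R_t(S\cap I_j)+q_t(S\setminus I_j).$$
By Lemma 4, the last term sums to $O(\iota\sqrt{NT})$ over phase $j$.

At the main steps of phase $0$, the seller offers $S\cap I_0=\emptyset$. For $j\ge1$, apply Lemma 1 to the arm that Lemma 3(b) provides for $S\cap I_j$. With Lemma 3(a) and (c), this gives
$$\sum_{\text{main }t\text{ in phase }j}\big(R_t(S\cap I_j)-R_t(S_t)\big)\lesssim1+\iota^2\sqrt{NT}+\sqrt{\iota T\cdot N\iota^{21}}\lesssim\iota^{11}\sqrt{NT}.$$
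There are $O(\iota)$ phases, and the probing steps contribute $O(\sqrt{NT}+\iota)$. Hence $\mathrm{Reg}_T\lesssim\iota^{12}\sqrt{NT}$.

The numbers of arms, cells, records and signatures are all $T^{O(1)}$. The running time bound follows from Lemmas A.2 and D.1. ∎
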